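# On Decomposing and Triangulating the Wagner-Whitin Lot-Sizing Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pereira and Wolsey gave an $O(n^2)$ procedure that writes a point of the Wagner-Whitin polyhedron, with $n$ periods and positive demands, in terms of $n+1$ extreme points and the extreme rays. We determine how far this can be improved, in two respects. First, as the point varies, their procedure uses at least $n!$ different sets of extreme points. We show that the least possible number is $2^{\Theta(n)}\sqrt{n!}$, and prove by a probabilistic argument that the bounded faces have a triangulation of this size. The same arguments show that a smallest triangulation of the $n$-cube without new vertices has between $(\pi/\sqrt e-o(1))^n\sqrt{n!}$ and $\pi^n\sqrt{n!}$ simplices. Second, an algebraic computation tree needs $\Omega(n\log n)$ steps to find even the weights of a decomposition. This bound is attained if the extreme points are listed by their changes of set-up.

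**Keywords:** Lot-Sizing, Wagner-Whitin costs, Convex Decomposition, Triangulation, Simplexity of the Cube, Lower Bounds.

## 1 Introduction

In uncapacitated lot-sizing, demands $d_1,\dots,d_n>0$ are met from production or from stock, and production in a period requires a set-up. Under Wagner-Whitin costs nothing is gained by producing early, and a plan is described by its stocks $s_0,\dots,s_{n-1}$ and its set-ups $y_1,\dots,y_n$. Write $y[k,t]=\sum_{j=k}^t y_j$, an empty sum being zero. The *Wagner-Whitin polyhedron* is

$$P_n=\Big\{(s,y)\in R^n\times[0,1]^n:\ s_{k-1}\ge\sum_{j=k}^t d_j(1-y[k,j])\ \text{ for } 1\le k\le t\le n\Big\}.$$

A *representation* of a point of $P_n$ expresses it as a convex combination of extreme points plus a nonnegative combination of extreme rays.

Wagner and Whitin [23] solved the lot-sizing problem in $O(n^2)$ time, and $O(n)$ algorithms for Wagner-Whitin costs appeared in [1, 6, 22]. Pochet and Wolsey [18] proved that $P_n$ is integral. Pereira and Wolsey [16] found its bounded faces of dimension $n$ and used them to compute, in $O(n^2)$ time, a representation with at most $n+1$ extreme points. We ask two questions about this last result. How many different sets of $n+1$ extreme points are needed to represent all of $P_n$? How quickly can a representation be found? These differ from the problem of minimizing the number of terms for one given point, which is studied for network flows in [8].

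The bounded faces of $P_n$ project onto a subdivision of the cube $[0,1]^n$. So the first question is a constrained form of the problem of covering or triangulating the cube with few simplices spanned by its vertices, studied by Mara [14], Haiman [10] and Bliss and Su [4], among others. The smallest triangulations that we know of in the literature are those of Orden and Santos [15], with $O(0.816^n\,n!)$ simplices. Smith [20] obtained a lower bound of $(\sqrt{6/e}-o(1))^n\sqrt{n!}$. For simplices with disjoint interiors, Glazyrin [7] raised it to $(n+1)^{(n-1)/2}=(\sqrt e-o(1))^n\sqrt{n!}$.

Let $\kappa_n$ be the answer to the first question, and let $t_n$ be the least number of $n$-simplices in a triangulation of the bounded faces of $P_n$ without new vertices. Our main result is

$$\big(\pi/\sqrt e-o(1)\big)^n\sqrt{n!}\ \le\ \kappa_n\ \le\ t_n\ \le\ (2\pi)^n\sqrt{n!}.$$

For the unconstrained cube the same lower bound holds, and $2\pi$ can be replaced by $\pi$. This replaces $n!$ by $\sqrt{n!}$ in the upper bound of [15], up to a factor $2^{O(n)}$. It also raises the constant of [7] from $1.648\ldots$ to $1.905\ldots$.

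In Section 2 we show that the procedure of [16] uses at least $n!$ simplices, and we attach a weighted volume to each bounded face. In Section 3 we construct the triangulation by giving random heights to the extreme points. Section 4 contains the lower bounds, and shows that the expected size of the construction is within a factor $(2\pi)^{n/2}$ of the optimum on every bounded face of dimension $n$. In Section 5 we deduce that computing a representation, in compact form, takes $\Theta(n\log n)$ steps in the algebraic computation tree model.

Several of the tools come from elsewhere. Counting the facets of a random polytope by integrating over hyperplanes goes back to Rényi and Sulanke [19]. Our triangulation is a discrete relative of the Gaussian-Delaunay tessellation of Gusakova, Kabluchko and Thäle [9]. The link between Gumbel perturbations and exponential families is classical, see [11], and our weighted volume is that of Jeffreys [12]. Weighted volumes and Hadamard's inequality also underlie the bounds in [7, 20].

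## 2 Simplices in the Bounded Faces

We first recall what is needed from [16]. Let $\sigma_{k-1}(y)=\max_{k\le t\le n}\sum_{j=k}^t d_j(1-y[k,j])$. The extreme points of $P_n$ are the points $(\sigma(z),z)$ with $z\in\{0,1\}^n$, and the extreme rays are the unit directions of $s$.

Throughout, $\tau$ denotes a nondecreasing integer vector with $k\le\tau(k)\le n$ for $k=1,\dots,n$. There are $C_n=(2n)!/(n!(n+1)!)\le4^n$ such vectors. Let $Q(\tau)$ be the set of $y\in[0,1]^n$ satisfying

$$y[k,\tau(k)]\le1\ \text{ for all }k,\qquad y[k,\tau(k)+1]\ge1\ \text{ for all }k\text{ with }\tau(k)<n. \tag{1}$$

By Theorem 2.2 of [16], the bounded faces of dimension $n$ are the sets $F(\tau)=\{(\sigma(y),y):y\in Q(\tau)\}$. On $Q(\tau)$ the maximum defining $\sigma_{k-1}$ is attained at $t=\tau(k)$, so $\sigma$ is affine there. The vertex set of $Q(\tau)$ is $Z(\tau)=Q(\tau)\cap\{0,1\}^n$.

Every $y\in[0,1]^n$ lies in $Q(\tau^y)$, where $\tau^y(k)=\max\{t\le n:y[k,t]\le1\}$, and $\tau^y=\tau$ if $y$ is interior to $Q(\tau)$. Projection is one-to-one on the graph of $\sigma$, so the polytopes $Q(\tau)$ subdivide the cube face to face.

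By a *simplex* we mean a set $S$ of $n+1$ affinely independent 0-1 points, or its convex hull. Let $\Delta(S)$ be the absolute determinant of the matrix with rows $(1,z)$, $z\in S$. The volume of $S$ is $\Delta(S)/n!$. Call $S$ *admissible* if $S\subseteq Z(\tau)$ for some $\tau$. Then $t_n$ is the least size of a face-to-face triangulation of the cube by admissible simplices. Let $\kappa(\tau)$ be the least number of simplices $S\subseteq Z(\tau)$ that cover $Q(\tau)$.

**Observation 1** *$\kappa_n=\sum_\tau\kappa(\tau)\le t_n$.*

Indeed, if $y$ lies in an admissible simplex, its barycentric coordinates also represent $(\sigma(y),y)$, and the rays supply $s-\sigma(y)$. Conversely, let $y\in Q(\tau)$ lie on no hyperplane spanned by 0-1 points. A representation of $(\sigma(y),y)$ uses only extreme points of the face $F(\tau)$. If it uses at most $n+1$ of them, their projections form a simplex containing $y$. Such points $y$ are dense in $Q(\tau)$, so the simplices used cover $Q(\tau)$.

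The procedure of [16] starts from the empty vector and treats the periods $k=n,\dots,1$ in turn. At stage $k$ it prefixes a 0 or a 1 to each current vector, and at most one vector is extended in both ways. There is freedom in choosing these extensions, but the next bound holds for every choice.

**Proposition 2.1** *Every simplex returned by this procedure has $\Delta(S)=1$. So the procedure returns at least $n!$ different simplices as its input ranges over $P_n$.*

**Proof.** The procedure ends with $n+1$ vectors only if one vector is doubled at every stage. At stage $k$ the two copies differ by the $k$th unit vector. Subtract one of these two rows from the other and expand the determinant along the resulting row. Up to sign, this gives the determinant of the previous stage. Hence $\Delta(S)=1$. The simplices returned have volume $1/n!$ and cover the cube. ∎

To do better we need simplices with large determinants, and we detect them through covariance matrices. Let $p$ be a probability distribution on a set of 0-1 points. The determinant of its covariance matrix equals that of $\sum_z p(z)(1,z)^T(1,z)$. So the Cauchy-Binet formula gives

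$$\det\mathrm{Cov}(p)=\sum_S\Delta(S)^2\prod_{z\in S}p(z), \tag{2}$$

where $S$ ranges over the simplices in that set.

Fix $\tau$, put $\tau(n+1)=n$, and define the affine functions

$$a_k(y)=1-y[k,\tau(k)],\qquad b_k(y)=\begin{cases}y[k,\tau(k)+1]-1&\text{if }\tau(k)<\tau(k+1),\\ y_k&\text{if }\tau(k)=\tau(k+1),\end{cases}\qquad c_k=a_k+b_k.$$

Both $a_k$ and $b_k$ are nonnegative on $Q(\tau)$ and positive in its interior. The equation $c_k=1$ picks out the extreme points whose set-up in period $k$ is not forced by the later set-ups. These correspond to the class $T_2$ in Proposition 2.3 of [16].

**Proposition 2.2**
*i) $a_k$ and $b_k$ depend only on $y_k,\dots,y_n$, and $y_k$ has coefficient $-1$ in $a_k$ and $+1$ in $b_k$.*
*ii) If $z\in Z(\tau)$, then $(a_k(z),b_k(z))$ is $(0,0)$, $(1,0)$ or $(0,1)$.*
*iii) If $z\in Z(\tau)$ and $c_k(z)=1$, then $z[k+1,\tau(k)]=0$ and $b_k(z)=z_k$. If also $\tau(k)<n$, then $z_{\tau(k)+1}=1$.*

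**Proof.** i) is immediate. Suppose that $\tau(k)<\tau(k+1)$. Then $c_k(z)=z_{\tau(k)+1}\le1$. If equality holds, the constraint $z[k+1,\tau(k+1)]\le1$ gives $z[k+1,\tau(k)]=0$.

Suppose that $\tau(k)=\tau(k+1)$. Then $c_k(z)=1-z[k+1,\tau(k)]\le1$. If equality holds and $\tau(k)<n$, the constraint $z[k+1,\tau(k+1)+1]\ge1$ gives $z_{\tau(k)+1}=1$.

In both cases $a_k(z)$ and $b_k(z)$ are nonnegative integers with sum at most 1. When the sum is 1, we have $a_k(z)=1-z_k$ and so $b_k(z)=z_k$. ∎

For $y$ interior to $Q(\tau)$, put

$$D(y)=\prod_{k=1}^n\frac{a_k(y)\,b_k(y)}{c_k(y)},\qquad\text{and let}\qquad V(\tau)=\int_{Q(\tau)}D(y)^{-1/2}\,dy.$$

Given $Z\subseteq\{0,1\}^n$ and $\theta\in R^n$, let $M(\theta)=\sum_{z\in Z}e^{\theta z}$, and let $p_\theta$ be the distribution $p_\theta(z)=e^{\theta z}/M(\theta)$ on $Z$.

**Proposition 2.3** *Let $p$ be a distribution on $Z=Z(\tau)$ whose mean $y$ is interior to $Q(\tau)$. Then*
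*i) $\det\mathrm{Cov}(p)\le D(y)$,*
*ii) equality holds if $p=p_\theta$ for some $\theta$.*

**Proof.** i) Let $\rho_k=b_k(y)/c_k(y)$ and $\xi_k(z)=b_k(z)-\rho_kc_k(z)$. By Proposition 2.2 i), $\xi_k$ equals $z_k$ plus an affine function of $z_{k+1},\dots,z_n$. So the covariance matrices of $\xi$ and of $z$ have the same determinant.

By Proposition 2.2 ii), $\xi_k$ takes the value $1-\rho_k$ with probability $b_k(y)$, the value $-\rho_k$ with probability $a_k(y)$, and is zero otherwise. Its mean is therefore zero and its variance is $a_k(y)b_k(y)/c_k(y)$. By Hadamard's inequality, the determinant is at most the product of these variances.

ii) It suffices to show that the $\xi_k$ are uncorrelated. Call $(z_1,\dots,z_k)$ the head of $z$ and $(z_{k+1},\dots,z_n)$ its tail. Note that $c_k$ depends only on the tail.

Take $z,z'\in Z(\tau)$ with $c_k(z)=c_k(z')=1$. By Proposition 2.2 iii), their tails agree up to position $\min\{\tau(k)+1,n\}$. As $\tau$ is nondecreasing, the constraints (1) with index at most $k$ involve no later position. The other constraints involve only the tail. So the head of $z$ followed by the tail of $z'$ is again in $Z(\tau)$.

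Thus $\{z\in Z(\tau):c_k(z)=1\}$ is the product of a set of heads and a set of tails. The weight $e^{\theta z}$ also factors, so head and tail are independent given $c_k=1$. Hence, given any tail with $c_k=1$, the variable $b_k(z)=z_k$ equals 1 with probability $\rho_k$. Given a tail with $c_k=0$, we have $\xi_k=0$. So $\xi_k$ has mean zero conditionally on every tail. Each $\xi_l$ with $l>k$ is a function of the tail, and is therefore uncorrelated with $\xi_k$. ∎

**Example.** Let $n=3$ and $\tau=(1,2,3)$, so that $Z(\tau)=\{010,011,110,111,101\}$. The uniform distribution $p_0$ has mean $y=(\frac35,\frac45,\frac35)$. Here $a=(\frac25,\frac15,\frac25)$ and $b=(\frac25,\frac25,\frac35)$, so $D(y)=\frac15\cdot\frac2{15}\cdot\frac6{25}=\frac4{625}$. The set $Z(\tau)$ contains four simplices, each with $\Delta=1$, so (2) also gives $4/5^4$.

**Proposition 2.4** *$\sum_\tau V(\tau)\le\pi^n\sqrt{C_n}$.*

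**Proof.** On the interior of each $Q(\tau)$ define

$$\alpha(y)=\prod_{k=1}^n\frac1{\pi\sqrt{a_kb_k}},\qquad\beta(y)=\prod_{k=1}^n\frac{c_k}{\pi\sqrt{a_kb_k}},$$

so that $D^{-1/2}=\pi^n\sqrt{\alpha\beta}$. Fix $\tau$ and $y_{k+1},\dots,y_n$. The values of $y_k$ with $a_k,b_k>0$, if there are any, form an interval of length $c_k$. On it, $a_k$ and $b_k$ are the distances to the two ends, and so

$$\int\frac{dy_k}{\pi\sqrt{a_kb_k}}=1. \tag{3}$$

Integrating over $y_1,y_2,\dots,y_n$ in this order gives $\int_{Q(\tau)}\alpha\le1$. Hence $\int_{[0,1]^n}\alpha\le C_n$.

We integrate $\beta$ over the whole cube at once, taking $\tau=\tau^y$. Its $k$th factor still depends only on $y_k,\dots,y_n$. Fix $y_{k+1},\dots,y_n$, which fixes $\tau(k+1)$. For $k\le t<\tau(k+1)$, we have $\tau(k)=t$ exactly when

$$1-y[k+1,t+1]<y_k\le1-y[k+1,t].$$

For $t=\tau(k+1)$, we have $\tau(k)=t$ exactly when $0\le y_k\le1-y[k+1,t]$. Apart from their endpoints these are the intervals in (3), and they partition $[0,1]$. By (3), the integral of the $k$th factor over each interval is its length, so the integral over $[0,1]$ is 1. Hence $\int_{[0,1]^n}\beta=1$.

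The Cauchy-Schwarz inequality now gives $\int_{[0,1]^n}\sqrt{\alpha\beta}\le\sqrt{C_n}$. ∎

## 3 A Small Triangulation

Give the points $z\in\{0,1\}^n$ independent random heights $g_z$ with the Gumbel distribution

$$\Pr(g_z\le x)=\exp(-e^{-x}).$$

Let $Z\subseteq\{0,1\}^n$ have affine dimension $n$. Let $T(Z)$ be the set of simplices $S\subseteq Z$ for which the affine function agreeing with $g$ on $S$ exceeds $g$ on $Z\setminus S$.

If an affine function agrees with $g$ at $n+2$ points, the heights satisfy a nontrivial linear equation, and this has probability zero. So almost surely $T(Z)$ consists of the projections of the upper facets of $\mathrm{conv}\{(z,g_z):z\in Z\}$. It is then a triangulation of $\mathrm{conv}(Z)$, called the regular triangulation defined by $g$, see [5].

**Proposition 3.1**
*i) For every simplex $S\subseteq Z$,*

$$\Pr(S\in T(Z))=n!\,\Delta(S)\int_{R^n}\prod_{z\in S}p_\theta(z)\,d\theta.$$

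*ii) The expected number of simplices satisfies*

$$E|T(Z)|\le\sqrt{\frac{n!}{n+1}}\int_{R^n}\sqrt{\det\mathrm{Cov}(p_\theta)}\,d\theta.$$

**Proof.** i) Write the affine function agreeing with $g$ on $S$ as $z\mapsto v-\theta z$. The map from $(v,\theta)$ to $(g_z)_{z\in S}$ is a linear bijection with absolute determinant $\Delta(S)$. For $z\in S$, the density of $g_z$ at $v-\theta z$ is $e^{\theta z-v}\exp(-e^{\theta z-v})$. For $z\in Z\setminus S$, the probability that $g_z<v-\theta z$ is $\exp(-e^{\theta z-v})$. Therefore

$$\Pr(S\in T(Z))=\Delta(S)\int_{R^n}\int_R\Big(\prod_{z\in S}e^{\theta z-v}\Big)\exp\big(-e^{-v}M(\theta)\big)\,dv\,d\theta.$$

Substitute $u=e^{-v}M(\theta)$. Then $e^{\theta z-v}=u\,p_\theta(z)$, and the inner integral becomes

$$\prod_{z\in S}p_\theta(z)\int_0^\infty u^{n+1}e^{-u}\,\frac{du}u=n!\prod_{z\in S}p_\theta(z).$$

ii) Write $p_\theta^S=\prod_{z\in S}p_\theta(z)$. Each such product occurs $(n+1)!$ times in the expansion of $(\sum_zp_\theta(z))^{n+1}=1$. So $\sum_Sp_\theta^S\le1/(n+1)!$. By the Cauchy-Schwarz inequality and (2),

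$$\sum_S\Delta(S)\,p_\theta^S\le\Big(\sum_S\Delta(S)^2p_\theta^S\Big)^{1/2}\Big(\sum_Sp_\theta^S\Big)^{1/2}\le\sqrt{\frac{\det\mathrm{Cov}(p_\theta)}{(n+1)!}}.$$

Now sum i) over $S$. ∎

**Theorem 3.2** *Almost surely the sets $T(Z(\tau))$ together form a triangulation of the cube by admissible simplices. For every $\tau$,*

$$E|T(Z(\tau))|\le\sqrt{\frac{n!}{n+1}}\;V(\tau). \tag{4}$$

*Consequently*

$$t_n\le\pi^n\sqrt{\frac{C_n\,n!}{n+1}}\le(2\pi)^n\sqrt{n!}.$$

**Proof.** A regular triangulation induces on each face of a polytope the regular triangulation defined by the heights on that face. The polytopes $Q(\tau)$ meet in common faces, and we use the same heights for all of them. So their triangulations agree where they meet.

Fix $\tau$ and let $Z=Z(\tau)$. The mean of $p_\theta$ is $y(\theta)=\nabla\log M(\theta)$. It is interior to $Q(\tau)$, because every vertex has positive probability. The Jacobian matrix of $\theta\mapsto y(\theta)$ is $\mathrm{Cov}(p_\theta)$, which is positive definite. So $\log M$ is strictly convex and the map is one-to-one. By Proposition 2.3 ii), its Jacobian determinant is $D(y(\theta))$. Changing variables,

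$$\int_{R^n}\sqrt{\det\mathrm{Cov}(p_\theta)}\,d\theta=\int_{y(R^n)}D(y)^{-1/2}\,dy\le V(\tau).$$

Proposition 3.1 ii) now gives (4). Sum (4) over $\tau$ and apply Proposition 2.4. Some choice of heights gives a triangulation whose size is at most the expected size. ∎

In terms of lot-sizing, the rule is to choose, among all representations of $(\sigma(y),y)$, the one with the largest average height. Its weights are continuous and piecewise linear in $y$.

If admissibility is not required, the factor $\sqrt{C_n}$ disappears.

**Corollary.** *The cube $[0,1]^n$ has a regular triangulation with 0-1 vertices and at most $\pi^n\sqrt{n!/(n+1)}$ simplices.*

**Proof.** Take $Z=\{0,1\}^n$. Under $p_\theta$ the coordinates are independent, with means $y_k=e^{\theta_k}/(1+e^{\theta_k})$ and variances $y_k(1-y_k)=dy_k/d\theta_k$. So the integral in Proposition 3.1 ii) equals $\big(\int_0^1(x(1-x))^{-1/2}dx\big)^n=\pi^n$. ∎

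**Example.** Let $Z=\{0,1\}^3$ and $S=\{000,011,101,110\}$, so that $\Delta(S)=2$. Each coordinate contributes a factor $\int_0^1x(1-x)\,dx=1/6$ to the integral in Proposition 3.1 i). So $S$ is chosen with probability $3!\cdot2/6^3=1/18$, and then the triangulation has five simplices instead of $3!$.

## 4 Lower Bounds on the Number of Simplices

The first bound uses only the fact that the simplices cover the cube. They may overlap, and they need not be admissible.

**Theorem 4.1** *Every cover of $[0,1]^n$ by simplices with 0-1 vertices has at least $(\pi/\sqrt e-o(1))^n\sqrt{n!}$ members. In particular this is a lower bound on $\kappa_n$.*

**Proof.** Fix $\delta>0$, and let $w(x)=(x(1-x)+\delta)^{-1/2}$ and $W(y)=\prod_kw(y_k)$. On $[0,1]$ the derivative of $\log w$ is at most $1/(2\delta)$ in absolute value. So for $y,y'$ in the cube,

$$W(y)\le W(y')\exp\big(\|y-y'\|_1/(2\delta)\big). \tag{5}$$

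We bound the integral of $W$ over an arbitrary simplex $S$.

First we cover $S$ by small pieces, using Maurey's sampling argument [17]. Let $r=\lceil\sqrt n\,\rceil$. Given $y\in\mathrm{conv}(S)$, draw $r$ vertices independently, with the barycentric coordinates of $y$ as probabilities. Their average has mean $y$, and each of its coordinates has standard deviation at most $1/(2\sqrt r)$. So some such average is within $\ell_1$-distance $n/(2\sqrt r)$ of $y$. There are at most $(n+1)^r$ averages. Hence $\mathrm{conv}(S)$ is a union of at most $(n+1)^r$ compact convex sets of $\ell_1$-diameter at most $n/\sqrt r$.

Let $K$ be one of these sets, of positive volume, and let $\bar y\in K$ be its centroid. Let $\lambda_0(y),\dots,\lambda_n(y)$ be the barycentric coordinates in $S$, and put $\mu_i=\lambda_i(\bar y)>0$. Number the vertices so that $\mu_0\ge1/(n+1)$. The function $\sum_{i=1}^n\lambda_i/\mu_i$ has average $n$ on $K$, and $dy=\Delta(S)\,d\lambda_1\cdots d\lambda_n$. Applying Jensen's inequality, and then extending the integral to all $\lambda_1,\dots,\lambda_n\ge0$, we get

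$$e^{-n}\,\mathrm{vol}(K)\le\int_K\exp\Big(-\sum_{i=1}^n\frac{\lambda_i}{\mu_i}\Big)dy\le\Delta(S)\prod_{i=1}^n\mu_i\le(n+1)\,\Delta(S)\prod_{i=0}^n\mu_i.$$

Now regard $\mu$ as a distribution on $S$. Its $k$th coordinate has variance $\bar y_k(1-\bar y_k)$. By (2) and Hadamard's inequality,

$$\Delta(S)^2\prod_{i=0}^n\mu_i\le\prod_{k=1}^n\bar y_k(1-\bar y_k)\le W(\bar y)^{-2}.$$

These two estimates and the arithmetic-geometric mean inequality give

$$W(\bar y)\,\mathrm{vol}(K)\le(n+1)\,e^n\Big(\prod_{i=0}^n\mu_i\Big)^{1/2}\le e^n(n+1)^{(1-n)/2}.$$

Using (5) and summing over the pieces,

$$\int_{\mathrm{conv}(S)}W\le(n+1)^r\,e^{n/(2\delta\sqrt r)}\,e^n(n+1)^{(1-n)/2}=e^{n+o(n)}\,n^{-n/2},$$

where the $o(n)$ term depends only on $n$ and $\delta$.

The integral of $W$ over the cube is $I_\delta^n$, where $I_\delta=\int_0^1w$. By Stirling's formula, a cover therefore has at least

$$I_\delta^n\,e^{-n-o(n)}\,n^{n/2}=(I_\delta/\sqrt e)^n\,e^{-o(n)}\sqrt{n!}$$

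members. This holds for every $\delta>0$, and $I_\delta\to\pi$ as $\delta\to0$. ∎

Individual faces can need far fewer simplices. For instance $Q(n,\dots,n)$ is itself a simplex. The next result shows that $V(\tau)$ determines the number needed on each face up to a factor $(2\pi)^{n/2}$.

**Theorem 4.2** *For every $\tau$,*

$$\frac{\Gamma(\frac{n+1}2)}{\pi^{(n+1)/2}}\,V(\tau)\ \le\ \kappa(\tau)\ \le\ E|T(Z(\tau))|\ \le\ (2\pi)^{n/2}\,\frac{\Gamma(\frac{n+1}2)}{\pi^{(n+1)/2}}\,V(\tau).$$

**Proof.** Let $S\subseteq Z(\tau)$ be a simplex, and let $y$ be an interior point of it with barycentric coordinates $\lambda$. By (2) and Proposition 2.3 i), $\Delta(S)^2\prod_i\lambda_i\le D(y)$. So Dirichlet's integral over the standard simplex gives

$$\int_{\mathrm{conv}(S)}D(y)^{-1/2}\,dy\le\int\prod_{i=0}^n\lambda_i^{-1/2}\,d\lambda_1\cdots d\lambda_n=\frac{\pi^{(n+1)/2}}{\Gamma(\frac{n+1}2)}.$$

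Summing over a cover of $Q(\tau)$ proves the first inequality. The second holds because a triangulation is a cover.

For the third, the duplication formula and the bound $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ give

$$n!=\frac{2^n}{\sqrt\pi}\,\Gamma\Big(\frac{n+1}2\Big)\Gamma\Big(\frac n2+1\Big)\le2^n\sqrt{\frac{n+1}{2\pi}}\;\Gamma\Big(\frac{n+1}2\Big)^2.$$

Hence

$$\frac{n!}{n+1}\cdot\frac{\pi^{n+1}}{\Gamma(\frac{n+1}2)^2}\le(2\pi)^n\sqrt{\frac\pi{2(n+1)}}\le(2\pi)^n,$$

and the claim follows from (4). ∎

## 5 Computing a Representation

Writing out $n+1$ extreme points in full takes order $n^2$ steps, so a faster algorithm must describe them more briefly. We work with algebraic computation trees [2]. A step either applies one of $+,-,\times,/$ to inputs, real constants or earlier results, or branches on the sign of such a value, or writes one item of output. There is no rounding operation.

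The upper bound comes from a known device: systematic sampling [13], which is used for dependent rounding in [3] and corresponds to Stanley's triangulation of the cube [21].

**Proposition 5.1** *A representation of $(s,y)\in P_n$ with at most $n+1$ extreme points can be computed in $O(n\log n)$ steps, if the extreme points are given by the first set-up vector and the successive changes to it.*

**Proof.** Let $Y_t=y[1,t]$, and for $u\in[0,1)$ put $z_t(u)=\lfloor Y_t+u\rfloor-\lfloor Y_{t-1}+u\rfloor$. Then $\int_0^1z(u)\,du=y$. Each sum $z(u)[k,t]$ is $y[k,t]$ rounded up or down, so $z(u)\in Z(\tau^y)$. As $\sigma$ is affine on $Q(\tau^y)$, we also have $\int_0^1\sigma(z(u))\,du=\sigma(y)$.

Since $0\le y_t\le1$, the fractional parts $\{Y_t\}$ can be computed with one comparison each. The vector $z(u)$ changes only at the values $u=1-\{Y_t\}$ in $(0,1)$. Such a value adds 1 to $z_t$ and, if $t<n$, subtracts 1 from $z_{t+1}$. Sorting these values gives at most $n+1$ intervals, whose lengths are the weights, and $O(n)$ changes in all.

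Finally $\tau^y$ is nondecreasing, so it can be found in one scan. Then $\sigma(y)$ is obtained in $O(n)$ steps from the partial sums of $d_j$ and $d_jY_j$. The coefficients of the rays are $s-\sigma(y)$. ∎

For the lower bound we ask less of the algorithm, so that the encoding of the extreme points plays no role. We say that a tree *finds weights* if, for every input $(s,y)\in P_n$, it lists the convex multipliers $\lambda_1,\lambda_2,\dots$ of some representation of $(s,y)$. It need not identify the extreme points.

**Theorem 5.2** *Fix any positive demands. Suppose that an algebraic computation tree finds weights, makes at most $h$ sign tests, and lists at most $m$ weights, where $m\ge n+1$. Then*

$$h\ge\tfrac12\,n\log_2n-(n+1)\log_2\frac m{n+1}-O(n).$$

*Every tree that finds weights takes $\Omega(n\log n)$ steps in the worst case, however many extreme points it is allowed to use.*

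**Proof.** Fix $\tau$ and consider the inputs $(\sigma(y),y)$ with $y\in Q(\tau)$. They are affine in $y$, so every value computed along a given path is a rational function of $y$. Call a node *thick* if the set of $y$ reaching it has positive volume. A function tested at a thick node is either identically zero or vanishes on a set of volume zero. So the node has at most two thick children, and there are at most $2^h$ thick leaves.

Let $A$ be the set of $y$ reaching a given thick leaf, and let $\lambda_i(y)$ be the weights listed. For each $y\in A$ there are points $z^i\in Z(\tau)$ with

$$y=\sum_i\lambda_i(y)\,z^i. \tag{6}$$

Indeed, the extreme points of positive weight lie on the face $F(\tau)$, and those of zero weight may be chosen freely.

There are finitely many sequences $(z^i)$, so one of them satisfies (6) on a set of positive volume. For that sequence, (6) is an identity between rational functions, and so it holds throughout $A$. On $A$ the weights are nonnegative and sum to 1. Hence $A$ lies in the convex hull of at most $m$ fixed points of $Z(\tau)$. This hull has dimension $n$, and by Carathéodory's theorem it is a union of at most $\binom m{n+1}$ simplices.

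The simplices obtained from all thick leaves cover $Q(\tau)$ up to a set of volume zero. Their union is closed, so they cover $Q(\tau)$. Thus $\kappa(\tau)\le2^h\binom m{n+1}$. Summing over $\tau$,

$$\kappa_n\le4^n\,2^h\Big(\frac{em}{n+1}\Big)^{n+1}.$$

Theorem 4.1 now gives the bound on $h$.

If the tree never lists more than $n\log_2n$ weights, this bound is $\frac12n\log_2n-O(n\log\log n)$. Otherwise, on some input, writing the output already takes more than $n\log_2n$ steps. ∎

Membership in $P_n$ can be tested in $O(n)$ steps by computing $\sigma(y)$ as above, and the lot-sizing problem with Wagner-Whitin costs is solved in $O(n)$ steps [1, 6, 22]. In this model, finding a representation is therefore strictly harder than either.

## 6 Concluding Remarks

We have determined $\kappa_n$ and $t_n$ up to a factor $2^{O(n)}$, but not the base of the exponential. For the cube, the remaining gap is a factor $(\sqrt e+o(1))^n$.

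The triangulation of Section 3 is defined by $2^n$ random heights, and our bound on its size is below $n!$ only for large $n$. We do not know whether there is a triangulation of size $2^{O(n)}\sqrt{n!}$ in which the simplex containing a given point can be found in polynomial time. Nor do we know whether a representation with $n+1$ extreme points can be found with $(\frac12+o(1))\,n\log_2n$ sign tests, which is half the number needed for sorting. Theorem 3.2 shows that counting simplices cannot rule this out.

Finally, Proposition 3.1 and its proof apply to any finite set that affinely spans $R^n$. The lot-sizing structure was needed only to estimate the integral appearing there. Corresponding estimates would bound the size of triangulations for the polyhedra with backlogging, start-ups or constant capacities in [18].
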